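# A short proof of convergence for nonstationary value iteration under the risk-sensitive average criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note deals with Markov decision chains with a finite state space, compact action sets, and costs and transition probabilities that are continuous in the action. The controller is risk averse, and every stationary policy is assumed to induce an irreducible chain. Cavazos-Cadena and Montes-de-Oca (2005) showed that value iteration, run with uniformly convergent approximations to the data and after Schweitzer's transformation, approximates the solution of the average cost optimality equation and produces asymptotically optimal stationary policies. We give a short, self-contained proof of their theorem. The iterates are compared with a single optimal policy, and their convergence follows from one scalar linear inequality.

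*Keywords:* Risk-sensitive average cost; nonstationary value iteration; Schweitzer's transformation; primitive matrix

2020 Mathematics Subject Classification: Primary 90C40; 93E20

## 1. Introduction

This note is about Markov decision processes with finitely many states, compact action sets, and continuous data, in which each stationary policy induces an irreducible chain. Policies are ranked by their long-run average cost at a risk sensitivity $\lambda>0$. The optimal cost is then determined by a multiplicative optimality equation (see Cavazos-Cadena and Fernández-Gaucherand (2002)). Suppose that the controller has only a sequence of approximate models converging uniformly to the true one, and uses the $n$th model at the $n$th step of value iteration. Federgruen and Schweitzer (1981) studied this scheme for risk-neutral criteria. Cavazos-Cadena and Montes-de-Oca (2005, Theorem 3.1) proved that, after an aperiodicity transformation, it converges in the risk-sensitive case. Our objective is to give a simpler proof of that theorem under the same assumptions.

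The original proof has four stages: a communication estimate that is uniform over all policies, a contraction estimate for differences of successive iterates based on Birkhoff's formula, a bound on the spans of the iterates, and the identification of limit points. None of these stages is needed here. Our argument rests on (a) dividing each iterate by the exponential of a solution of the optimality equation, and scaling the quotient so that its *minimum* is 1; and (b) observing that the resulting vectors satisfy $w_n\le G_nw_{n-1}$, where the matrices $G_n$ converge to one primitive stochastic matrix. This forces $\max w_n\to1$. Apart from elementary facts, the only result quoted is Brouwer's fixed point theorem, and it serves only to show that the optimality equation has a solution.

For exact data, value iteration was analyzed by Bielecki *et al.* (1999), Borkar and Meyn (2002), and Cavazos-Cadena and Montes-de-Oca (2003). Related algorithms are treated by Murthy *et al.* (2023) and Anugu *et al.* (2026). Iterations of varying positive nonlinear maps were studied through Hilbert's projective metric by Fujimoto and Krause (1988) and Nussbaum (1990). The closest antecedent of our argument that we know is Arapostathis and Borkar (2019, Section 2). For exact data with positive transition densities, they bound the iterates from above by the twisted kernel of an optimal policy, and then use martingale convergence. We use the same comparison, together with a one-sided, perturbed form of Markov's classical estimate for a stochastic matrix with positive entries (see Seneta (1981)). The point added here is that scaling by the minimum absorbs the model errors into the matrices $G_n$, so that no a priori bound on the iterates is required.

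Section 2 describes the model, and Section 3 introduces the algorithm and states the theorem. Section 4 contains three short lemmas, and the theorem is proved in Section 5.

Throughout, $\mathbb N=\{0,1,2,\dots\}$, and real functions on the state space are regarded as column vectors. Inequalities, minima, products, and quotients of vectors are taken componentwise, whereas $\min u$ and $\max u$ denote the smallest and largest components of $u$. We write $\|\cdot\|$ for the supremum norm, $\mathbf 1$ for the vector of ones, and $I$ for the identity. A nonnegative square matrix is *primitive* if one of its powers has only positive entries.

## 2. Decision model

The state space $S$ is finite, and the actions admissible at $x\in S$ form a nonempty compact subset $A(x)$ of a metric space. Choosing $a\in A(x)$ at state $x$ costs $C(x,a)$ and moves the system to $y$ with probability $p_{x,y}(a)$.

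**Assumption 2.1.** *For all $x,y\in S$, the functions $C(x,\cdot)$ and $p_{x,y}(\cdot)$ are continuous on $A(x)$.*

A policy $\pi$ may be randomized and may depend on the history. Together with an initial state $x$, it determines the law $\mathrm P^\pi_x$ of the state–action process $\{(X_t,A_t)\}$, with expectation $\mathrm E^\pi_x$. Stationary policies are identified with the elements of $\mathbb F:=\prod_{x\in S}A(x)$.

**Definition 2.1.** (*Performance index.*) For a fixed $\lambda>0$, set
$$
J_n(\pi,x):=\frac1\lambda\log \mathrm E^\pi_x\Big[e^{\lambda\sum_{t=0}^nC(X_t,A_t)}\Big],\qquad
J(\pi,x):=\limsup_{n\to\infty}\frac{J_n(\pi,x)}{n+1},
$$
and $J^*(x):=\inf_\pi J(\pi,x)$.

**Assumption 2.2.** *For every $f\in\mathbb F$, the matrix $[p_{x,y}(f(x))]$ is irreducible.*

For $f\in\mathbb F$ and $u\colon S\to[0,\infty)$, define the matrix $L^f$ and the vector $\mathcal Lu$ by
$$
L^f(x,y):=e^{\lambda C(x,f(x))}p_{x,y}(f(x)),\qquad \mathcal Lu:=\min_{f\in\mathbb F}L^fu .
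$$
Row $x$ of $L^f$ depends only on $f(x)$, and does so continuously. Hence, for each $u$, a single $f$ attains the minimum in all components. The operator $\mathcal L$ is monotone, positively homogeneous, and continuous, and it maps positive vectors to positive vectors. The *optimality equation* for $g\in\mathbb R$ and $h\colon S\to\mathbb R$ is
$$
\mathcal L e^{\lambda h}=e^{\lambda g}e^{\lambda h}. \tag{2.1}
$$

### 2.1. The problem

In place of $C$ and $p$, the controller is given cost functions $C_n$ and transition laws $p^n$, $n\in\mathbb N$. These need not satisfy any communication condition.

**Assumption 2.3.** *Each pair $(C_n,p^n)$ satisfies Assumption 2.1, and, as $n\to\infty$, $\|C_n-C\|\to0$ and $\|p^n_{x,y}-p_{x,y}\|\to0$ for all $x,y\in S$.*

The problem is to use these data to approximate a solution of (2.1) and to find nearly optimal stationary policies.

Let $L^f_n$ and $\mathcal L_n$ be defined from $(C_n,p^n)$ in the same way as $L^f$ and $\mathcal L$. The entries of $L^f$ are bounded uniformly in $f$, and $L^f_n\to L^f$ uniformly in $f$. Therefore, for nonnegative vectors,
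$$
u_n\to u\quad\Longrightarrow\quad\|\mathcal L_nu_n-\mathcal Lu\|\le\sup_{f\in\mathbb F}\|L^f_nu_n-L^fu\|\to0. \tag{2.2}
$$

## 3. Transformed model and main result

Fix $\alpha\in(0,1)$ and a reference state $z\in S$. The following version of the transformation of Schweitzer (1971) is due to Cavazos-Cadena and Montes-de-Oca (2003).

**Definition 3.1.** The $n$th transformed model has cost $D_n$ and transition law $q^n$ given by
$$
e^{\lambda D_n(x,a)}:=(1-\alpha)e^{\lambda C_n(x,a)}+\alpha,\qquad
q^n_{x,y}(a):=\frac{(1-\alpha)e^{\lambda C_n(x,a)}p^n_{x,y}(a)+\alpha I(x,y)}{e^{\lambda D_n(x,a)}} .
$$

**Definition 3.2.** Starting from an arbitrary $V_{-1}\colon S\to\mathbb R$, define, for $n\in\mathbb N$,
$$
V_n(x):=\min_{a\in A(x)}\frac1\lambda\log\Big(e^{\lambda D_n(x,a)}\sum_{y\in S}q^n_{x,y}(a)e^{\lambda V_{n-1}(y)}\Big),\qquad x\in S,
$$
and let $\psi_n\in\mathbb F$ be any policy attaining these minima. Set $\tilde g_n:=V_n-V_{n-1}$ for $n\ge0$, and $H_n:=V_n-V_n(z)$ for $n\ge-1$.

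To write the algorithm in matrix form, put
$$
B^f_n:=(1-\alpha)L^f_n+\alpha I,\qquad T_nu:=\min_{f\in\mathbb F}B^f_nu=(1-\alpha)\mathcal L_nu+\alpha u,
$$
and define $B^f$ and $T$ likewise from $L^f$ and $\mathcal L$. With $v_n:=e^{\lambda V_n}$, Definition 3.2 says that
$$
v_n=T_nv_{n-1},\qquad L_n^{\psi_n}v_{n-1}=\mathcal L_nv_{n-1},\qquad n\in\mathbb N. \tag{3.1}
$$
Under Assumption 2.2, *each $B^f$ is primitive*. Indeed, $L^f$ is irreducible, and the binomial expansion of $(B^f)^N$ contains a positive multiple of each of $I,L^f,\dots,(L^f)^N$.

**Theorem 3.1.** *Under Assumptions 2.1–2.3, equation (2.1) has exactly one solution $(g,h)$ with $h(z)=0$, and $J^*(\cdot)=g$. Moreover, with $\tilde g:=\lambda^{-1}\log((1-\alpha)e^{\lambda g}+\alpha)$, the following assertions hold.*

(i) *$(\tilde g_n(z),H_n)\to(\tilde g,h)$ as $n\to\infty$.*

(ii) *For every $n\in\mathbb N$ we have $e^{\lambda\tilde g_n(z)}>\alpha$, and*
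$$
g_n:=\frac1\lambda\log\frac{e^{\lambda\tilde g_n(z)}-\alpha}{1-\alpha}\to g\quad\text{as }n\to\infty .
$$

(iii) *In the original model, $J(\psi_n,\cdot)\to g$ as $n\to\infty$.*

**Remark 3.1.** Parts (i)–(iii) are Theorem 3.1 of Cavazos-Cadena and Montes-de-Oca (2005). There, the inequality in (ii) is printed as $\tilde g_n(z)>\alpha$. This is a misprint, since it fails when all the costs and $V_{-1}$ vanish. The inequality above is the one that their proof establishes and that the definition of $g_n$ requires.

## 4. Technical preliminaries

The first lemma contains the convergence argument.

**Lemma 4.1.** *Let $G_n$, $n\in\mathbb N$, be nonnegative matrices indexed by $S$ that converge to a primitive stochastic matrix $G$. If the vectors $w_n$ satisfy*
$$
\min w_n=1\quad(n\ge-1),\qquad w_n\le G_nw_{n-1}\quad(n\ge0),
$$
*then $w_n\to\mathbf 1$.*

*Proof.* Choose $N\ge1$ and $\beta\in(0,1)$ such that all entries of $G^N$ exceed $\beta$, and let $\varepsilon\in(0,\beta)$. The products $K_n:=G_nG_{n-1}\cdots G_{n-N+1}$ converge to $G^N$. So, for all large $n$, the entries of $K_n$ are at least $\beta$ and its row sums are at most $1+\varepsilon$.

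Put $M_n:=\max w_n$. The components of $w_{n-N}$ are at most $M_{n-N}$, and one of them equals 1. Since $w_n\le K_nw_{n-N}$, it follows that, for all large $n$,
$$
M_n\le(1+\varepsilon)M_{n-N}-\beta(M_{n-N}-1)=(1+\varepsilon-\beta)M_{n-N}+\beta. \tag{4.1}
$$
As $0<1+\varepsilon-\beta<1$, iterating (4.1) along each residue class modulo $N$ gives $\limsup_n M_n\le\beta/(\beta-\varepsilon)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

The other two lemmas are known (see Cavazos-Cadena and Fernández-Gaucherand (2002) and Cavazos-Cadena and Montes-de-Oca (2003)), and are proved here to keep the note self-contained. We use the classical fixed point proof of Perron's theorem for the first, and the usual verification argument for the second.

**Lemma 4.2.** *Under Assumptions 2.1 and 2.2, equation (2.1) has a solution with $h(z)=0$.*

*Proof.* Since $Tu\ge\alpha u$, the map $u\mapsto Tu/\sum_x(Tu)(x)$ sends the simplex of probability vectors on $S$ continuously into itself. By Brouwer's theorem (a continuous self-map of a nonempty compact convex subset of Euclidean space has a fixed point), $Tu=\rho u$ for some probability vector $u$ and some $\rho>0$.

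Choose $f$ with $B^fu=Tu$. Then $\rho^Nu=(B^f)^Nu$ for every $N$, so $u$ is positive because $B^f$ is primitive. Thus $\mathcal Lu=ru$ with $r:=(\rho-\alpha)/(1-\alpha)$, and $r>0$ because $\mathcal Lu$ is positive. Take $g:=\lambda^{-1}\log r$ and $h:=\lambda^{-1}\log(u/u(z))$. ∎

**Lemma 4.3.** *Suppose that Assumption 2.1 holds. Let $\phi$ be a positive vector and let $\gamma\in\mathbb R$.*

(i) *If $f\in\mathbb F$ and $L^f\phi\le e^{\lambda\gamma}\phi$, then $J(f,\cdot)\le\gamma$.*

(ii) *If $\mathcal L\phi\ge e^{\lambda\gamma}\phi$, then $J(\pi,\cdot)\ge\gamma$ for every policy $\pi$.*

*Proof.* Let $Y_n:=e^{\lambda\sum_{t<n}C(X_t,A_t)}\phi(X_n)$. Given the states and actions up to time $n$, the conditional expectation of $Y_{n+1}$ is
$$
\frac{Y_n}{\phi(X_n)}\,e^{\lambda C(X_n,A_n)}\sum_{y\in S}p_{X_n,y}(A_n)\phi(y).
$$
In case (i), with $\pi=f$, this is at most $e^{\lambda\gamma}Y_n$, so $\mathrm E^\pi_x[Y_{n+1}]\le e^{\lambda\gamma(n+1)}\phi(x)$. In case (ii), both inequalities are reversed, for every $\pi$. Since $\mathrm E^\pi_x[Y_{n+1}]/e^{\lambda J_n(\pi,x)}$ lies between $\min\phi$ and $\max\phi$, the assertions follow on taking logarithms and dividing by $\lambda(n+1)$. ∎

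## 5. Proof of Theorem 3.1

Let $(g,h)$ be any solution of (2.1) with $h(z)=0$; one exists by Lemma 4.2. Write $\phi:=e^{\lambda h}$ and $\rho:=e^{\lambda\tilde g}$, and fix $f\in\mathbb F$ with $L^f\phi=\mathcal L\phi=e^{\lambda g}\phi$. Lemma 4.3 gives $J^*(\cdot)=g$. Also, $T\phi=B^f\phi=\rho\phi$.

*Parts (i) and (ii).* Define
$$
m_n:=\min\frac{v_n}{\phi},\qquad w_n:=\frac{v_n}{m_n\phi},\qquad\theta_n:=\min\frac{T_n\phi}{\phi}.
$$
Then $\min w_n=1$, $\theta_n>0$, and $\theta_n\to\rho$ by (2.2). Since $v_{n-1}\ge m_{n-1}\phi$ and $T_n$ is monotone and homogeneous,
$$
v_n=T_nv_{n-1}\ge m_{n-1}T_n\phi\ge m_{n-1}\theta_n\phi,
$$
so $m_n\ge\theta_nm_{n-1}$. On the other hand, $v_n\le B^f_nv_{n-1}$, because $T_n$ is a minimum over policies. These two inequalities give
$$
w_n\le\frac{B^f_nv_{n-1}}{\theta_nm_{n-1}\phi}=G_nw_{n-1},\qquad\text{where }G_n(x,y):=\frac{B^f_n(x,y)\phi(y)}{\theta_n\phi(x)} .
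$$
The matrices $G_n$ converge to the matrix $G$ with entries $B^f(x,y)\phi(y)/(\rho\phi(x))$. This matrix is stochastic because $B^f\phi=\rho\phi$, and it is primitive because it has the same positive positions as $B^f$. Lemma 4.1 therefore yields $w_n\to\mathbf 1$. As $\phi(z)=1$,
$$
\phi_n:=e^{\lambda H_n}=\frac{v_n}{v_n(z)}=\frac{\phi\,w_n}{w_n(z)}\to\phi,
$$
that is, $H_n\to h$. By (2.2),
$$
\mathcal L_n\phi_{n-1}\to\mathcal L\phi=e^{\lambda g}\phi. \tag{5.1}
$$
Evaluating the first equation in (3.1) at $z$ and dividing by $v_{n-1}(z)$, we obtain
$$
e^{\lambda\tilde g_n(z)}=\alpha+(1-\alpha)(\mathcal L_n\phi_{n-1})(z).
$$
The last term is positive and, by (5.1), tends to $(1-\alpha)e^{\lambda g}$. This proves (i) and (ii). The sequence $\{(g_n,H_n)\}$ does not depend on which solution $(g,h)$ was chosen, so that solution is unique.

*Part (iii).* By (3.1), $L^{\psi_n}_n\phi_{n-1}=\mathcal L_n\phi_{n-1}$, and by (2.2), $\|L^{\psi_n}_n\phi_{n-1}-L^{\psi_n}\phi\|\to0$. Hence (5.1) gives $L^{\psi_n}\phi\to e^{\lambda g}\phi$. For any $\varepsilon>0$, we thus have $L^{\psi_n}\phi\le e^{\lambda(g+\varepsilon)}\phi$ for all large $n$, and Lemma 4.3 then shows that $g\le J(\psi_n,\cdot)\le g+\varepsilon$. ∎

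**Remark 5.1.** Assumption 2.2 was used only to solve (2.1) and to ensure that the one matrix $B^f$ is primitive. So suppose that Assumptions 2.1 and 2.3 hold, that (2.1) has a solution $(g,h)$ with $h(z)=0$, and that *some* policy attaining the minimum in $\mathcal Le^{\lambda h}$ induces an irreducible chain. Then the same proof gives assertions (i)–(iii) for that solution, with no condition on the other policies.
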